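# Recursive Sparse Identification of High-Dimensional ARMAX Systems under Feedback: Positive Realness Is the Threshold for Moment Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, over-parameterization removes the positive real condition on the noise polynomial $C(z)$ of an ARMAX system. This paper determines what that removal costs when the system is sparse and has far more channels than observations. We assume conditionally sub-Gaussian noise, bounded row and column sums of the parameter matrix, an amplitude bound on the signals, and a compatibility condition on the true regressors. The feedback is otherwise arbitrary.

First, for strictly positive real $C(z)$, we give a recursion that solves $O(\log N)$ quadratic programs over $N$ observations. With high probability, it estimates a $d\times n$ matrix with $s$ nonzero entries with $L_1$ error $O(s\sqrt{\log(ndN)/N})$, apart from a transient term.

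Second, we consider stationary Gaussian closed loops and algorithms that adaptively query polynomial moments. For these, $\|C-I\|_\infty\le1$, the non-strict form of the classical positive real condition, is an exact threshold. Let $K$ bound the sum of the norms of the coefficients of $C^{-1}(z)$. The required budget is polynomial in $K$ under this condition, and exponential in $K$ in the worst case once $1$ is replaced by any larger constant. Over-parameterization attains the exponential order, while exhaustive search needs only polynomially many observations. The lower bound uses no complexity assumption, but it does not cover all polynomial-time algorithms.

## 1. Introduction

A main reason to use sparse models is that they can be learned from fewer observations than there are regressors. Control systems put two obstacles in the way. Feedback makes the inputs depend on past noise, and colored noise makes part of the regressor unobservable.

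Zhao, Yin and Bai [2] proved support recovery under feedback. Fu and Zhao [1] recently gave a recursive algorithm for multivariate ARMAX systems, which estimates the noise and then thresholds a least squares recursion. Classical recursive noise estimation requires a strictly positive real (SPR) condition [4,5]. In [1] this is avoided by adding lags, following Chen and Guo [3], so that $C(z)$ need only be minimum phase. The theory in [1] is asymptotic and needs a nonsingular information matrix, hence at least as many observations as regressors. Explicit finite-sample bounds are left open there.

High-dimensional guarantees are known for observed regressors [6,7]. For stationary vector ARMA models, Wilms et al. [8] estimate the noise by a long sparse autoregression. That step faces the same difficulty as over-parameterization: the inverse of a sparse $C(z)$ can be dense, and its row sums can grow exponentially with the number of lags. Mirror descent has been used to reduce the dimension dependence of adaptive control [9]. On the negative side, linear systems can be statistically hard to learn [10], and there is evidence of computational gaps in sparse regression [11]. These works do not say whether the SPR condition can be removed cheaply in high dimension.

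The contributions of this paper are as follows.

- **A recursive algorithm under SPR.** Under Assumptions 1–3 and the amplitude and compatibility conditions of Section 3, it attains the usual Lasso rate in $s$, $N$ and the dimension. It needs neither stationarity nor sparsity of $C^{-1}(z)$ (Theorem 1).
- **An exact threshold.** For moment algorithms on stationary Gaussian loops, a polynomial budget suffices on the class $\|C-I\|_\infty\le\theta$ if and only if $\theta\le1$ (Theorems 3 and 4). The hard systems have independent noise channels and $\|C_1\|\le1+O(1/\log n)$. They would be easy if the noise were observed.
- **Matching upper bounds beyond the threshold.** Over-parameterization attains the exponential order in $K$. Exhaustive search remains polynomial in $K$, so the barrier is not statistical (Theorem 2).

**Table 1.** Worst-case dependence on $K$ for $L_1$ error $\epsilon s$. The orders and the row and column bound $R\ge5$ are fixed. Factors polynomial in $\log(nd)$, $1/\epsilon$ and the constants $b,1/\kappa$ of Section 3 are omitted.

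| Noise model | Observations, recursive algorithms | Budget, moment algorithms | Observations, exhaustive search |
|---|---|---|---|
| $\Vert C-I\Vert_\infty\le1$ | $K^{O(1)}$ | $K^{O(1)}$ | $K^{O(1)}$ |
| $\Vert C-I\Vert_\infty\le\theta$, $\theta>1$ | $e^{O(K)}$ | $e^{\Theta(K)}$ | $K^{O(1)}$ |

The upper bounds use the passivity argument of [4,5], exponentiated gradient updates and their potentials [12,13], restarts as in [14], the compatibility condition [15], and complexity regularization [16]. The lower bound uses the statistical query and low-degree methods [17–19]. Its feedback law borrows the idea of subtracting a conditional mean and amplifying the remainder from Schalkwijk and Kailath [20].

Section 2 gives the algorithm and Section 3 its error bounds. Section 4 establishes the threshold, and Section 5 constructs the hard examples. The longer proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $X$, $\|X\|_1$ is the sum of its absolute entries, $\|X\|_0$ is the number of its nonzero entries, and $X(t)$ is its $t$-th column. For a matrix polynomial, $\|\cdot\|_\infty$ is the largest spectral norm on $|z|=1$. The letter $c$ denotes positive constants that depend only on the orders $p,q,r$ and may change between occurrences.

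## 2. Recursive Algorithms for High-Dimensional Sparse Identification

Consider the system
$$A(z)y_k=B(z)u_{k-1}+C(z)w_k,\qquad k\in\mathbb Z,\tag{1}$$
where $y_k,w_k\in\mathbb R^n$, $u_k\in\mathbb R^l$, $z$ is the backward shift, and
$$A(z)=I+\sum_{i=1}^pA_iz^i,\qquad B(z)=\sum_{i=1}^qB_iz^{i-1},\qquad C(z)=I+\sum_{i=1}^rC_iz^i.$$
Put $d=np+lq+nr$ and
$$\Theta=[-A_1,\dots,-A_p,B_1,\dots,B_q,C_1,\dots,C_r]^\top,\qquad s=\max\{\|\Theta\|_0,1\}.$$
Let $\varphi_k^0$ stack the last $p$ outputs, $q$ inputs and $r$ noise vectors up to time $k$. Then $y_k=\Theta^\top\varphi^0_{k-1}+w_k$. Replacing each $w_i$ by an estimate $\hat w_i$ gives the regressor $\varphi_k$. We take the lagged inputs and outputs needed for the first regressor to be available.

For $R\ge1$, let $\mathcal K$ be the polytope of $d\times n$ matrices whose rows and columns all have $L_1$ norm at most $R$. Every $X\in\mathcal K$ satisfies $\|X\|\le R$.

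The data are processed in consecutive epochs. Within each epoch, time is renumbered as $k=1,\dots,M$. Below, $\sinh$ acts entrywise, and $\mathrm{sat}_{3b}$ clips each entry to $[-3b,3b]$.

**Algorithm 1.** Choose $R,b,\gamma$, a level $\delta\in(0,1)$, and an integer $M_0>r$ with $M_0\ge\log(3ndRM_0/\delta)$. Start from $\Xi=0$. For the epochs $\nu=0,1,\dots$, set
$$M=2^\nu M_0,\qquad \Lambda=\log(3ndRM/\delta),\qquad a=\sqrt{\Lambda/M},\qquad \lambda=3456\,rR^2b^2a/\gamma .$$

*Step 1. Recursive noise estimates.* Put $G_0=0$ and $\hat w_k=0$ for $k\le0$. For $k=1,\dots,M$, compute
$$\begin{aligned}
X_k&=\Xi+e^{-\Lambda}(1+a^2)^{-k}\sinh(aG_{k-1}),\\
\hat w_k&=\mathrm{sat}_{3b}\big(y_k-X_k^\top\varphi_{k-1}\big),\\
G_k&=G_{k-1}+\varphi_{k-1}\hat w_k^\top/(9b^2).
\end{aligned}\tag{2}$$

*Step 2. Sparse estimate.* Replace $\Xi$ by
$$\Xi^+\in\arg\min_{X\in\mathcal K}\ \frac1M\sum_{k=r+1}^M\|y_k-\hat w_k-X^\top\varphi_{k-1}\|^2+\lambda\|X\|_1.\tag{3}$$

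**Remark 1.** Step 1 costs $O(nd)$ operations per observation. The convex quadratic program (3) depends on the data only through running sums, which cost $O(d^2)$ per observation. It is solved $O(\log N)$ times in $N$ observations.

## 3. Theoretical Properties of the Algorithms

**Assumption 1.** The signals $y_k,u_k,w_k$ are adapted to a filtration $\{\mathcal F_k\}$, and $\mathbb E[e^{v^\top w_k}\mid\mathcal F_{k-1}]\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

**Assumption 2.** $\Theta\in\mathcal K$.

Fix $b\ge\max\{1,\sigma\}$ and $\kappa\in(0,1]$. Let $S_t$ be the support of $\Theta(t)$. An epoch is called *regular* if the following two conditions hold.

- **(a) Amplitude.** All entries of $y,u,w$ have modulus at most $b$, during the epoch and at the preceding lags that enter its regressors.
- **(b) Compatibility.** With $V=M^{-1}\sum_{k=r+1}^M\varphi^0_{k-1}\varphi^{0\top}_{k-1}$, for every $t$,
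$$\kappa^2\|v_{S_t}\|_1^2\le|S_t|\,v^\top Vv\quad\text{whenever}\quad\|v_{S_t^c}\|_1\le2\|v_{S_t}\|_1.$$

Condition (b) is what one would assume for the Lasso if the noise were observed [15]. It allows $V$ to be singular and $M\ll d$.

### 3.1 Positive Real Noise Models

**Assumption 3.** For some $\gamma\in(0,1]$, $C(z)+C(z)^*\ge2\gamma I$ on $|z|=1$.

**Lemma 1.** *Let Assumptions 1 and 3 hold, and let $\|C-I\|_\infty\le H$. Run (2) with a center $\Xi$ known at the start of the epoch and a deterministic $\Lambda\in[1,M]$. Suppose that $e^\Lambda\ge ndM$ and that the entries of $\Theta-\Xi$ have modulus at most $e^\Lambda$. Outside an event of probability at most $e^{-\Lambda}$, condition (a) implies*
$$\frac\gamma2\sum_{k=1}^M\|\hat w_k-w_k\|^2\le36b^2\sqrt{M\Lambda}\,\|\Theta-\Xi\|_1+9b^2+3rb^2\|\Theta\|_1+\frac{(3+H)^2\sigma^2\Lambda}{\gamma}.$$

**Lemma 2.** *Let Assumption 2 and condition (b) hold. For arbitrary noise estimates, put $E^2=M^{-1}\sum_{k=1}^M\|\hat w_k-w_k\|^2$. For every $\lambda>0$, each solution of (3) satisfies*
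$$\|\Xi^+-\Theta\|_1\le24rR^2E^2/\lambda+3s\lambda/\kappa^2.$$

Both lemmas are proved in the Appendix.

**Theorem 1.** *Let Assumptions 1–3 hold. With probability at least $1-\delta$, the following holds at the end of every epoch of Algorithm 1. If all epochs so far were regular and $N$ observations have been used, then*
$$\|\Xi-\Theta\|_1\le s\,\epsilon_N,\qquad \epsilon_N=\frac{RM_0}N+\frac{cR^2b^2}{\gamma\kappa^2}\sqrt{\frac{\log(3ndRN/\delta)}N}.$$

**Proof.** Apply Lemma 1 in each epoch with $H=rR$. The exceptional probabilities sum to at most $\delta$. Since $\|\Theta\|_1\le Rs$,
$$E^2\le\frac{72b^2a}\gamma\|\Xi-\Theta\|_1+\frac{cR^2b^2sa^2}{\gamma^2}.$$
Lemma 2 and the choice of $\lambda$ give
$$\|\Xi^+-\Theta\|_1\le\tfrac12\|\Xi-\Theta\|_1+\frac{csR^2b^2a}{\gamma\kappa^2}.$$
The values of $a$ in epochs $i\le\nu$ satisfy $a_i\le2^{(\nu-i)/2}a_\nu$. Iterating, the error after epoch $\nu$ is at most $2^{-\nu-1}Rs+csR^2b^2a_\nu/(\gamma\kappa^2)$. Finally, $N=(2^{\nu+1}-1)M_0$. ∎

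**Corollary 1.** *Suppose in addition that the nonzero entries of $\Theta$ have modulus at least $\beta$. On the event of Theorem 1, thresholding $\Xi$ at $\beta/2$ misclassifies at most $2s\epsilon_N/\beta$ entries. It recovers the zero set exactly once $\epsilon_N<\beta/(2s)$.*

**Proof.** Each misclassified entry contributes at least $\beta/2$ to $\|\Xi-\Theta\|_1$. ∎

**Remark 2.** Theorem 1 gives bounds of the explicit kind requested in [1], for a different algorithm, and it applies when $N\ll d$. It does not contain the results of [1], which allow weaker noise moments and sublinear excitation in fixed dimension.

### 3.2 Minimum-Phase Noise Models

**Assumption 4.** $C^{-1}(z)=\sum_{i\ge0}D_iz^i$ with $\sum_i\|D_i\|\le K$.

**Remark 3.** Assumption 4 quantifies the minimum-phase assumption of [1]. On the unit circle,
$$C^{-1}+C^{-*}\ge I\iff C+C^*\ge C^*C\iff\|C-I\|\le1.$$
The first inequality is the non-strict form of the SPR condition discussed in [1]. Together with Assumption 4, it gives Assumption 3 with $\gamma=1/(2K^2)$. The bound in Theorem 1 is then polynomial in $K$.

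**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. Put $\Lambda_N=\log(3ndKRN/\delta)$, and consider a single epoch of length $N\ge c\Lambda_N$. Each bound below holds whenever the epoch is regular, outside an event of probability at most $\delta$.*

*(i) Recursion (2) with $r\lceil2rRK\rceil$ extra lags, followed by (3) with a suitable $\lambda$, gives*
$$\|\Xi^+-\Theta\|_1\le e^{c_RK}\,\frac{sb}\kappa\Big(\frac{\Lambda_N}N\Big)^{1/4},$$
*where $c_R$ depends only on $R$ and the orders.*

*(ii) An exhaustive search for the noise estimates, followed by (3) with a suitable $\lambda$, gives*
$$\|\Xi^+-\Theta\|_1\le\frac{csKR^2b}\kappa\Big(\frac{\Lambda_N}N\Big)^{1/2}.$$

The proof is in the Appendix. The next section shows that moment algorithms cannot avoid the exponential factor in (i).

## 4. The Threshold for Moment Algorithms

A *Gaussian loop with constants $(R,b,\kappa,K)$* is a system (1) with the following properties:

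- $(y,u,w)$ is centered, stationary and jointly Gaussian;
- Assumptions 1, 2 and 4 hold;
- every coordinate has standard deviation at most $b$;
- condition (b) holds with $V=\mathbb E\varphi_k^0\varphi_k^{0\top}$.

The identifier knows these constants, but not the controller.

**Definition.** A *moment algorithm with budget $T$* makes at most $e^T$ queries. Each query is a polynomial $f$ of degree at most $T$ in at most $T$ consecutive input-output pairs. An admissible answer is any number within $T^{-1}(\mathbb Ef^2)^{1/2}$ of $\mathbb Ef$. Queries may be random and may depend on earlier answers. Computation between queries is unrestricted.

This is a statistical query model [17] with polynomial queries. Its tolerance is at least the standard error of an average over $T^2$ independent records. Autocovariances, instrumental variable equations, and gradients and Hessians of quadratic prediction error criteria are all queries of degree two.

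**Theorem 3.** *Let $\epsilon\in(0,1)$. For Gaussian loops with $\|C-I\|_\infty\le1$, some moment algorithm attains $L_1$ error at most $\epsilon s$ for all admissible answers. Its budget is polynomial in $K,R,b,1/\kappa,1/\epsilon$ and $\log(nd)$. Without the restriction on $\|C-I\|_\infty$, the same holds with the budget multiplied by $e^{c_RK}$.*

**Theorem 4.** *For every sufficiently large integer $L$ there is a finite family $\{\mathbb P_\omega\}$ of Gaussian loops with $p=q=r=1$, $n=l\le3L4^L$, independent noise channels, and*
$$R=5,\qquad b=2,\qquad \kappa=c/L,\qquad K=72L,\qquad \|C-I\|_\infty\le1+2/L.$$
*All nonzero parameters have modulus at least $1/2$. Let $\omega$ be uniformly distributed, and put $T=(4/3)^{L/40}\ge n^{1/200}$. Then the following hold.*

*(i) There is a Gaussian loop $\mathbb Q$ with $\Theta=0$ such that every query $f$ allowed by budget $T$ satisfies*
$$\big|\mathbb E_\omega\mathbb E_{\mathbb P_\omega}f-\mathbb E_{\mathbb Q}f\big|\le6T^{-2}(\mathrm{Var}_{\mathbb Q}f)^{1/2}.$$

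*(ii) There are admissible answers under which every moment algorithm with budget $T$ has $L_1$ error greater than $s/20$, with probability at least $1-11\cdot4^{-L}$.*

*(iii) For each fixed $\epsilon>0$ and every $\omega$, the estimator of Theorem 2(ii) attains error $\epsilon s$ from $O(\log^6n)$ observations, with probability tending to one.*

Both theorems are proved in the Appendix. Since $K$, $1/\kappa$ and $\log(nd)$ are all $O(L)$ in Theorem 4, they give the following dichotomy.

**Corollary 2.** *Fix $\theta>0$ and $p=q=r=1$, and consider Gaussian loops with $\|C-I\|_\infty\le\theta$. Moment algorithms can guarantee error $s/20$ with a budget polynomial in $K,R,b,1/\kappa,\log(nd)$ if and only if $\theta\le1$.*

**Remark 4.** Statement (i) is the usual low-degree evidence for computational hardness [18]. Neither (i) nor (ii) is a lower bound for all polynomial-time algorithms. The hard loops use a controller designed for the true plant. They also contain idle channels, so they satisfy (b) but have a singular information matrix.

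## 5. Hard Examples

Let $m=2^L$, $\eta=1/(12L)$ and $\rho=\eta/16$. Index $\mathbb R^m$ by *modes* $\alpha\in\{0,1\}^L$, called even or odd according to their parity. Let $\bar\alpha$ be $\alpha$ with its first bit flipped, and let $\Pi$ be the corresponding permutation matrix.

Let $J$ be diagonal, with entries $1$ on even modes and $-1$ on odd modes. Let $Z$ be diagonal, with entries $8^{1/(2L)}$ on even modes and $32^{-1/(2L)}$ on odd modes. Finally, let $U$ be the planar rotation by $\pi/6$, and put $U_i=U^{\otimes i}\otimes I_2^{\otimes(L-i)}$.

**The plant.** Arrange $3L$ layers of $m$ nodes on a ring. Layer $j$ carries the orthogonal frame
$$W_j=\begin{cases}U_{L-j},&0\le j\le L,\\ I,&L\le j\le2L,\\ U_{j-2L},&2L\le j\le3L,\end{cases}$$
where layer $3L$ is layer $0$. For signs $\xi\in\{\pm1\}^m$, set $\Omega_0=I$ and
$$\Omega_j=(1-\eta)^{-1/2}\times\begin{cases}Z\,\mathrm{diag}(\xi)\,\Pi,&j=L,\\ Z,&L<j<2L,\\ I,&\text{for all other }j\ne0.\end{cases}$$
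Let $F$ map layer $j$ to layer $j+1$ through the block $W_{j+1}\Omega_jW_j^\top$. The plant is
$$x_{k+1}=F(x_k-u_k),\qquad y_k=x_k+w_k,\tag{4}$$
with i.i.d. $w_k\sim\mathcal N(0,I)$. This is (1) with $A(z)=C(z)=I-Fz$ and $B(z)=-F$.

Multiplying the signals of layer $j$ by $W_j^\top$ gives *modal coordinates*. In these coordinates (4) splits into scalar *strands*. A strand advances one layer per time step and changes its mode only on leaving layer $L$, where $\alpha$ becomes $\bar\alpha$.

**The controller.** Define the target state variances
$$P=\begin{cases}\rho,&1\le j\le L,\\ \rho Z_{\alpha\alpha}^{2(j-L)},&L\le j\le2L,\\ 8\rho\ (\alpha\text{ even}),\quad\rho/32\ (\alpha\text{ odd}),&2L\le j\le3L.\end{cases}$$
In each modal coordinate apply
$$u=hx+(1-h)Pw+v,\qquad \mathrm{Var}\,v=h(1-h)P-(1-h)^2P^2-g,\tag{5}$$
where $v$ is independent Gaussian dither and
$$(h,g)=\begin{cases}(\eta,0),&j\ne0,\\ (3/4,\rho),&j=0,\ \alpha\text{ even},\\ (1,-\rho),&j=0,\ \alpha\text{ odd}.\end{cases}$$
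In the first case, $P\le\eta/2$ gives $\mathrm{Var}\,v\ge(1-\eta)P\eta/2$. In the other two cases the variance is $\rho/2-4\rho^2$ and $\rho$, respectively. All three are at least $c/L^2$.

This is a causal output feedback. Indeed, $F$ is stable by Lemma 3, so $x_k=-\sum_{i\ge1}F^iu_{k-i}$ and $w_k=y_k-x_k$.

**Concealment.** Call layers $0,\dots,L$ *concealed* and the others *exposed*. Replace each concealed node by a group of $m$ channels. One channel in the group carries the node, and the others are idle.

An idle channel of layer $j$ produces i.i.d. pairs $(y,u)\sim\mathcal N(0,\Sigma_j)$, independently of everything else. Here $\Sigma_j$ is the average over modes of the stationary modal covariance of $(y,u)$ in that layer. Thus an idle channel has zero parameters, $y=w$, and $u$ equal to a multiple of $y$ plus dither.

The total number of channels is $n=(L+1)m^2+(2L-1)m$. The index $\omega$ consists of $\xi$ and the choice of one active channel in each group.

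**Lemma 3.** *For large $L$, the closed loop has a stationary solution with the constants listed in Theorem 4, and $s=15Lm$. Signals more than $6L$ steps apart are independent. In modal coordinates, pairs $(y,u)$ at distinct points are uncorrelated, with one exception: the input at layer $0$ and mode $\alpha$ is correlated with the pair $i\ge1$ steps later on its strand. This covariance is*

- *$J_{\alpha\alpha}$ times a vector independent of $\alpha$ and $\xi$, if $i\le L$;*
- *a function of $(\xi_\alpha,\xi_{\bar\alpha})$ with mean zero under uniform signs, if $i>L$.*

**Proof.** Each block of $F$ is either a scaled rotation on one bit or a weighted permutation. There are $2L$ blocks of the first kind and $L$ of the second, so $\|F\|_0=5Lm$. The nonzero entries have modulus at least $1/2$. Since $\Theta^\top=[F,-F,-F]$, we get $s=15Lm$, and $\Theta\in\mathcal K$ with $R=5$.

The norm of $F^i$ is the largest absolute product of $i$ consecutive gains along a strand. In $6L$ steps a strand meets each of the two values of $Z$ exactly $L$ times, and these factors multiply to $1/2$. Also $(1-\eta)^{-3L}\le4/3$. Hence $\|F^{6L}\|\le2/3$, and $\|F^i\|\le\frac43\sqrt8<4$ for $i<6L$. It follows that $\sum_i\|F^i\|\le72L$. Moreover,
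$$\|F\|\le(4/3)^{1/(6L)}8^{1/(2L)}\le1+2/L.$$

Every strand meets $h=1$ once in $6L$ steps, which erases its state. This gives the stationary solution and the finite dependence. If $\mathrm{Var}\,x=P$, then (5) yields
$$\mathrm{Cov}(x-u,y)=0,\qquad\mathrm{Cov}(x-u,u)=g,\qquad\mathrm{Var}(x-u)=(1-h)P-g.\tag{6}$$
The last identity shows that the variances $P$ reproduce themselves around the ring. All signal variances are at most $2$.

Different strands are independent. On one strand, a later pair equals a multiple of the present $x-u$ plus independent noise. By (6), only an input with $g\ne0$ can be correlated with it, and such an input has $g=\rho J_{\alpha\alpha}$. During the first $L$ steps the multiple does not depend on the mode. After that it contains the factor $\xi_{\bar\alpha}$ or $\xi_{\bar\alpha}\xi_\alpha$, until it vanishes after at most $6L$ steps.

It remains to check (b). In each modal coordinate, $x,w,v$ are independent with variances at least $c/L^2$. They are recovered from $(y,u,w)$ by a linear map of bounded norm. So the covariance of the active coordinates of $\varphi_k^0$ is at least $(c/L^2)I$. The idle coordinates are independent of the active ones and belong to no $S_t$. This gives (b) with $\kappa=c/L$. ∎

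**Remark 5.** Away from layer $0$, (6) says that $u=\mathbb E[x\mid y,u]$. What a layer passes on is therefore independent of what is observed there, which hides the sparse links. This costs a fraction $\eta$ of the state variance at each step, and a gain above one is needed to restore it.

## 6. Conclusion

Under positive realness and the stated amplitude and compatibility conditions, a sparse ARMAX system can be identified recursively under feedback at the Lasso rate. Beyond the boundary $\|C-I\|_\infty=1$, moment algorithms must pay an exponential price in $K$ in the worst case, and over-parameterization attains that order.

Two questions remain open. The first is whether Theorem 4 extends to all polynomial-time algorithms under a standard complexity assumption. The second concerns exact recovery of the zero set, for which Corollary 1 needs $N$ of order $s^2$, up to the other factors. We do not know whether this dependence on $s$ can be removed.

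## Appendix

For predictable vectors $v_k$ and fixed $t,x>0$, Assumption 1 gives
$$\mathbb P\Big\{\sum_{k=1}^Mv_k^\top w_k>t\sum_{k=1}^M\|v_k\|^2+\frac{\sigma^2x}{2t}\Big\}\le e^{-x}.\tag{7}$$
This is Markov's inequality for the exponential supermartingale with parameter $2t/\sigma^2$.

The next lemma is a variant of the potential bounds in [12,13].

**Lemma 4.** *Let $1\le\Lambda\le M$, $a=\sqrt{\Lambda/M}$, $g_k\in[-1,1]$, $G_k=\sum_{i\le k}g_i$ and $x_k=e^{-\Lambda}(1+a^2)^{-k}\sinh(aG_{k-1})$. For $|u|\le e^\Lambda$,*
$$\sum_{k=1}^M(u-x_k)g_k+\frac a3\sum_{k=1}^M|x_k|\le4|u|\sqrt{M\Lambda}+e^{-\Lambda}\sqrt M.$$

**Proof.** Put $\Phi_k=e^{-\Lambda}(1+a^2)^{-k}\cosh(aG_k)$. By convexity in $g$,
$$\cosh(aG+ag)\le\cosh(aG)\cosh a+g\sinh(aG)\sinh a.$$
Since $\cosh a\le1+0.55a^2$, we get $\Phi_k\le\Phi_{k-1}-0.45a^2|x_k|+g_kx_k\sinh a$. Summing and using $a\le\sinh a\le1.2a$,
$$\sum_kg_kx_k\ge\frac a3\sum_k|x_k|+\frac{\Phi_M}{1.2a}-\frac{e^{-\Lambda}}a.$$
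Because $(1+a^2)^M\le e^\Lambda$,
$$\frac{\Phi_M}{1.2a}\ge\frac{e^{a|G_M|-2\Lambda}}{2.4a}\ge\frac{|u|}ae^{a|G_M|-4\Lambda}\ge|u|\Big(|G_M|-\frac{4\Lambda}a\Big).$$
Combining the last two displays proves the lemma. ∎

### Proof of Lemma 1

Under (a), the increments of $G_k$ have entries in $[-1,1]$. Summing Lemma 4 over the $nd$ entries gives
$$\sum_{k=1}^M\hat w_k^\top(\Theta-X_k)^\top\varphi_{k-1}\le36b^2\sqrt{M\Lambda}\,\|\Theta-\Xi\|_1+9b^2.\tag{8}$$

Put $e_k=\hat w_k-w_k$ and $\zeta_k=\Theta^\top\varphi^0_{k-1}-X_k^\top\varphi_{k-1}$. Then $\zeta_k$ is predictable, $\hat w_k=\mathrm{sat}_{3b}(\zeta_k+w_k)$, and
$$(\Theta-X_k)^\top\varphi_{k-1}=\zeta_k+h_k+h_k^0,\qquad h_k=\sum_{1\le j<k}C_je_{k-j},\quad h_k^0=-\sum_{j\ge k}C_jw_{k-j},\tag{9}$$
where $C_j=0$ for $j>r$. The initial term satisfies $\sum_k|\hat w_k^\top h_k^0|\le3rb^2\|\Theta\|_1$. Parseval's identity, applied to $(e_1,\dots,e_M)$ extended by zero, gives
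$$\sum_ke_k^\top(e_k+h_k)\ge\gamma\sum_k\|e_k\|^2,\qquad\sum_k\|h_k\|^2\le H^2\sum_k\|e_k\|^2.\tag{10}$$

Consider one coordinate. Since $|w|\le b$, the error $e$ has the sign of $\zeta$, and
$$\min\{|\zeta|,2b\}\le|e|\le\min\{|\zeta|,4b\}.$$
If $|\zeta|\le6b$, then $\zeta\hat w\ge e^2+\zeta w$ and $|\zeta|\le3|e|$. If $|\zeta|>6b$, then $\zeta\hat w\ge18b^2\ge e^2$.

Let $\zeta_k'$ be $\zeta_k$ with its entries of modulus above $6b$ set to zero, and put $v_k=\zeta_k'+h_k$. Then $v_k$ is predictable, and $\sum_k\|v_k\|^2\le(3+H)^2\sum_k\|e_k\|^2$. The left side of (8) is at least
$$\gamma\sum_k\|e_k\|^2+\sum_kv_k^\top w_k-3rb^2\|\Theta\|_1.$$
Apply (7) to $-v_k$ with $t=\gamma/(2(3+H)^2)$ and $x=\Lambda$. ∎

### Proof of Lemma 2

Write $\Delta=\Xi^+-\Theta$, $\|\Delta\|_V^2=\mathrm{tr}(\Delta^\top V\Delta)$ and $E_1=2R\sqrt r\,E$. Let $S$ be the support of $\Theta$. For $X\in\mathcal K$,
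$$y_k-\hat w_k-X^\top\varphi_{k-1}=(\Theta-X)^\top\varphi^0_{k-1}-e_k-X^\top(\varphi_{k-1}-\varphi^0_{k-1}).$$
In the root mean square norm of (3), the last two terms together are at most $(1+R\sqrt r)E\le E_1$. Comparing the objective at $\Xi^+$ and at $\Theta$ therefore gives
$$\tfrac12\|\Delta\|_V^2+\lambda\big(\|\Delta_{S^c}\|_1-\|\Delta_S\|_1\big)\le2E_1^2.\tag{11}$$

Condition (b) implies $\|v_{S_t}\|_1-\frac12\|v_{S_t^c}\|_1\le(|S_t|v^\top Vv)^{1/2}/\kappa$ for every $v$. Summing over columns and using the Cauchy–Schwarz inequality,
$$\|\Delta_S\|_1-\tfrac12\|\Delta_{S^c}\|_1\le\sqrt s\,\|\Delta\|_V/\kappa.$$
Adding four times this inequality to $3/\lambda$ times (11) yields
$$\|\Delta\|_1\le\frac{6E_1^2}\lambda+\frac{4\sqrt s}\kappa\|\Delta\|_V-\frac3{2\lambda}\|\Delta\|_V^2\le\frac{6E_1^2}\lambda+\frac{8s\lambda}{3\kappa^2}.\qquad∎$$

### Proof of Theorem 2

*(i)* Split the positive integers into consecutive blocks of length $r$. Among the first $\lceil2rRK\rceil$ blocks, one has $\sum\|D_i\|\le1/(2rR)$. Let $j$ be its last index, and put $D(z)=\sum_{i\le j}D_iz^i$. The coefficients of $DC-I$ involve only the $D_i$ of this block, so $\|DC-I\|_\infty\le1/2$.

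Multiplying (1) by $D(z)$ gives an ARMAX model with the same noise, for which $\gamma=H=1/2$. Let $\bar\Theta$ be its parameter matrix, padded with zeros to the stated number of lags. Its entries have modulus at most $KR$.

Let $\|\cdot\|_{\rm col}$ be the largest absolute column sum. The recursion $D_i=-\sum_tD_{i-t}C_t$ gives
$$\sum_{i=0}^j\|D_i\|_{\rm col}\le(1+R)^j,\qquad\sum_{i=1}^j\|D_i\|_1\le(1+R)^j\|\Theta\|_1.$$
Write $DA-I=D(A-I)+(D-I)$, and likewise for $C$. Then
$$\|\bar\Theta\|_1\le3(1+R)^j\|\Theta\|_1\le e^{c_RK}s.\tag{12}$$

The enlarged regressor has dimension $\bar d\le cKRd$. Apply Lemma 1 with $\Xi=0$ and $\Lambda=\log(3n\bar dKRN/\delta)\le c\Lambda_N$. After enlarging $c_R$, it gives $E^2\le e^{c_RK}sb^2\sqrt{\Lambda_N/N}$. Now apply Lemma 2 to the original model with $\lambda=\kappa b(\Lambda_N/N)^{1/4}$.

*(ii)* Put $\tau=1/(2KndN)$ and $\Lambda=2\Lambda_N$. The candidates are the matrices $X\in\mathcal K$ with entries in $\tau\mathbb Z$ that satisfy Assumption 4 with $2K$ in place of $K$. For each candidate, compute $\hat w_k^X=y_k-X^\top\varphi_{k-1}$ using its own past residuals, starting from zero. The errors $e_k^X=\hat w_k^X-w_k$ are predictable. Select $\hat X$ to minimize
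$$\sum_k\|\hat w^X_k\|^2+4\sigma^2\Lambda\|X\|_0.$$

Round $\Theta$ toward zero to obtain $\Theta'$ on the grid. Then $\|\Theta'-\Theta\|_1\le1/(2KN)$, and a Neumann series shows that $\Theta'$ is a candidate. Its error sequence is the response of a filter with gain at most $2K$ to two inputs. The first is $(\Theta-\Theta')^\top\varphi_{k-1}^0$, whose energy is at most $b^2$. The second is the initial term, whose energy is at most $rsR^2b^2$. Hence
$$\sum_k\|e_k^{\Theta'}\|^2\le cK^2R^2b^2s.$$

At most $(2ndR/\tau)^i\le(e^\Lambda/2)^i$ candidates have $i$ nonzero entries. Use (7) with $t=1/4$ and a union bound. With probability at least $1-3e^{-\Lambda}\ge1-\delta$, every candidate satisfies
$$\sum_k\big(\|\hat w_k^X\|^2-\|w_k\|^2\big)\ge\tfrac12\sum_k\|e_k^X\|^2-4\sigma^2\Lambda(\|X\|_0+1),$$
and at $X=\Theta'$ the left side is at most $\frac32\sum_k\|e_k^{\Theta'}\|^2+4\sigma^2\Lambda$.

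Comparing $\hat X$ with $\Theta'$ gives $E^2\le cK^2R^2b^2s\Lambda/N$. Apply Lemma 2 with $\lambda=\kappa KR^2b\sqrt{\Lambda/N}$. ∎

### Proof of Theorem 3

Suppose first that $\|C-I\|_\infty\le1$, so that $\gamma=1/(2K^2)$. Run one epoch of (2) with $\Xi=0$, $\Lambda=\log(3ndRM)$ and $M\ge\max\{2r,\Lambda\}$, treating the signals as elements of $L^2$. Take $T\ge\max\{10,3/a\}$, and make two changes.

- In place of saturation, query the second moment of each raw residual coordinate. If the answer is $\varsigma^2$, multiply that coordinate by $\min\{1,2b/\varsigma\}$.
- Update $G_k$ with the answers to the queries $\varphi_{k-1}\hat w_k^\top/(9b^2)$.

All residuals are linear in the data, so all queries have degree two. Centered jointly Gaussian variables satisfy $\mathbb E(XY)^2\le3\,\mathbb EX^2\,\mathbb EY^2$. It follows that each residual coordinate has $L^2$ norm at most $2.2b$. It also follows that the increments of $G_k$ lie in $[-1,1]$ and differ from the true means by at most $1/T\le a/3$.

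The term $\frac a3\sum|x_k|$ in Lemma 4 absorbs the effect of these errors on the iterates. Their effect on the comparator $u$ is at most $|u|\sqrt{M\Lambda}/3$. Thus (8) holds in expectation, with $45$ in place of $36$.

Each coordinate of $\hat w_k$ is the $L^2$ projection of the raw residual onto a ball containing the corresponding coordinate of $w_k$. Hence $\mathbb E\zeta_k^\top e_k\ge\mathbb E\|e_k\|^2$. Also $\mathbb E(\zeta_k+h_k)^\top w_k=0$. By (9) and (10),
$$\gamma\sum_k\mathbb E\|e_k\|^2\le45b^2\sqrt{M\Lambda}\,\|\Theta\|_1+9b^2+3rb^2\|\Theta\|_1.\tag{13}$$

Next query the second moments in the expected objective (3), and minimize the resulting approximation over $\mathcal K$. Up to a constant independent of $X$, its error at $X$ is at most $\varrho\|X\|_1$, where $\varrho=cb^2R/T$. The proof of Lemma 2 applies with $E^2=M^{-1}\sum_k\mathbb E\|e_k\|^2$ and with $\kappa^2/2$ in place of $\kappa^2$. It gives
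$$\|\Delta\|_1\le\frac{24rR^2E^2}\lambda+\frac{6s\lambda}{\kappa^2}+\frac{3\varrho}\lambda\big(2Rs+\|\Delta\|_1\big).$$

Take $\lambda=\epsilon\kappa^2/36$. By (13), a polynomial $M$ makes the first term at most $\epsilon s/6$. A polynomial $T$ ensures $6\varrho R/\lambda\le\epsilon/6$, and also covers the window length and the number of queries. Then $\|\Delta\|_1\le\epsilon s$.

For general $C$, run the recursion on the enlarged model of Theorem 2(i), with $\Lambda=\log(3n\bar dKRM)$. Use (12) and $\gamma=1/2$ in (13). ∎

### Proof of Theorem 4

Take the family of Section 5. Lemma 3 gives the stated constants. Put $\mu=(\sqrt3/2)^L=T^{-20}$, and note that $L=o(T)$.

**Step 1: the reference system.** Under $\mathbb Q$, all times and all layers are independent. Every concealed channel is idle. Each exposed layer has its one-time law under $\mathbb P_\omega$, which does not depend on $\omega$. This is a system with $\Theta=0$, white Gaussian noise and static feedback with dither.

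Fix a window of $\lfloor T\rfloor$ observations. Whiten each concealed channel by $\Sigma_j^{-1/2}$. Put each exposed layer in modal coordinates and whiten each mode. These linear maps preserve polynomial degree. Now $\mathbb Q=\mathcal N(0,I)$ and $\mathbb P_\omega=\mathcal N(0,I+\Gamma_\omega)$.

By Lemma 3, $\Gamma_\omega$ vanishes on the idle rows and on the exposed-exposed block. Let $\Gamma^{cc}_\xi$ and $\Gamma_\xi^{ce}$ be its concealed-concealed and concealed-exposed blocks, with the concealed coordinates indexed by node. These blocks depend only on $\xi$.

Every whitened modal coordinate has variance at most $2$. Indeed, $\Sigma_0$ is the average of the two modal covariances in layer $0$, and in layers $1,\dots,L$ all modes have the same covariance.

**Step 2: small entries.** Let $\omega,\omega'$ be independent. We claim that all entries of
$$\Gamma^{cc}_\xi,\qquad\Gamma^{cc}_{\xi'},\qquad\Gamma^{ce}_\xi(\Gamma^{ce}_{\xi'})^\top\tag{14}$$
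have modulus at most $T^{-10}$, except with probability at most $e^{-T^2}/2$.

At lags $0\le j\le L$, the nonzero blocks of $\Gamma^{cc}_\xi$ are, up to transposition, multiples of $W_0JW_j^\top$ with coefficient at most $2$ in modulus. With $J_1=\mathrm{diag}(1,-1)$,
$$W_0JW_j^\top=(UJ_1U^\top)^{\otimes(L-j)}\otimes(UJ_1)^{\otimes j}.$$
Each factor has entries of modulus at most $\sqrt3/2$. These entries of $\Gamma_\xi^{cc}$ are therefore at most $2\mu$ in modulus.

Up to transposition, every other nonzero entry in (14) has the form
$$\sum_\alpha W_0(i,\alpha)\,W_j(i',\alpha')\,\chi_\alpha,\tag{15}$$
where either $\alpha'=\alpha$ throughout or $\alpha'=\bar\alpha$ throughout. Here $|\chi_\alpha|\le2$, $\chi_\alpha$ has mean zero, and $\chi_\alpha$ depends only on the signs at $\alpha$ and $\bar\alpha$.

For $\Gamma^{cc}$ this is Lemma 3. For the product in (14), only rows of layer $0$ contribute. Two such modal rows overlap only if they lie on the same strand, and $\chi_\alpha$ is then their inner product. The exposed coordinates are orthonormal, so each row has norm at most $\sqrt2$ by Bessel's inequality. Exposed points lie more than $L$ steps after layer $0$, so each row has mean zero. The two rows are independent, and hence $\chi_\alpha$ has mean zero.

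Split (15) into even and odd $\alpha$. Each half is a sum of independent terms whose squared bounds add up to at most $4\mu^2$, because $|W_0(i,\alpha)|\le\mu$. By Hoeffding's inequality, (15) exceeds $\sqrt\mu=T^{-10}$ in modulus with probability at most $4e^{-T^{20}/32}$. There are $e^{O(L)}$ entries, and the claim follows.

The number of concealed nodes placed on the same channel by $\omega$ and $\omega'$ is binomial with mean $L+1$. It exceeds $T^2$ with probability at most $(e(L+1)/T^2)^{T^2}\le e^{-T^2}/2$. Call the pair $(\omega,\omega')$ *good* if neither exceptional event occurs.

**Step 3: correlation of two systems.** Let
$$\ell_j^\omega=\sum_{\deg H=2j}(\mathbb E_{\mathbb P_\omega}H)\,H,$$
where $H$ runs over the orthonormal Hermite basis of $L^2(\mathbb Q)$. Odd moments vanish, so $\mathbb E_{\mathbb P_\omega}f=\sum_{j\ge0}\mathbb E_{\mathbb Q}[f\ell_j^\omega]$ for every polynomial $f$. As formal power series,
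$$\sum_{j\ge0}t^j\,\mathbb E_{\mathbb Q}[\ell_j^\omega\ell_j^{\omega'}]=\det(I-t\Gamma_\omega\Gamma_{\omega'})^{-1/2}=\exp\sum_{j\ge1}\frac{t^j}{2j}\mathrm{tr}(\Gamma_\omega\Gamma_{\omega'})^j.\tag{16}$$

To verify (16), note that replacing $\Gamma_\omega$ by $t\Gamma_\omega$ multiplies $\ell_j^\omega$ by $t^j$, by the Hermite generating function. For small $t$, Gaussian integration shows that the two rescaled likelihood ratios have inner product $\det(I-t^2\Gamma_\omega\Gamma_{\omega'})^{-1/2}$. Parseval's identity gives (16). The rank-one case appears in [21].

Suppose the pair is good. In $\mathrm{tr}(\Gamma_\omega\Gamma_{\omega'})^j$, each index occurs in both matrices. It must therefore be exposed, or be one of at most $2T^3$ concealed coordinates that are active under both systems.

Expanding in these two blocks gives at most $4^j$ terms. In a nonzero term, two exposed indices are never adjacent. Such a term is thus the trace of a product of at least $j$ matrices on the shared coordinates, each a submatrix of a matrix in (14) or of its transpose. Each factor has norm at most $2T^3\cdot T^{-10}\le1$. Hence
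$$|\mathrm{tr}(\Gamma_\omega\Gamma_{\omega'})^j|\le2T^3(8T^{-7})^j.$$
The series (16) is then dominated coefficientwise by $(1-8T^{-7}t)^{-T^3}$, so
$$|\mathbb E_{\mathbb Q}\ell_j^\omega\ell_j^{\omega'}|\le(8T^{-4})^j.\tag{17}$$
For an arbitrary pair, the matrices have dimension $e^{O(L)}$ and bounded entries. The same argument bounds the left side of (17) by $e^{cLj}$.

**Step 4: a single query.** Let $\mathcal Z$ be a set of indices $\omega$ with probability at least $e^{-T^2/4}$. Let $\ell_j$ and $\mathbb E_{\mathcal Z}$ be the averages of $\ell_j^\omega$ and $\mathbb E_{\mathbb P_\omega}$ over $\mathcal Z$. A pair drawn from $\mathcal Z$ fails to be good with probability at most $e^{-T^2/2}$. For $1\le j\le T$, with all norms taken under $\mathbb Q$,
$$\|\ell_j\|_{L^2}^2\le(8T^{-4})^j+e^{cLj-T^2/2}\le(5T^{-2})^{2j}.$$
For $f$ of degree at most $T$ it follows that
$$|\mathbb E_{\mathcal Z}f-\mathbb E_{\mathbb Q}f|\le6T^{-2}\|f\|_{L^2}.\tag{18}$$
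Taking $\mathcal Z$ to be the whole family and centering $f$ proves (i).

We use Gaussian hypercontractivity [22, Theorem 5.10]: a polynomial $f$ of degree at most $D$ satisfies $\|f\|_{L^t}\le(t-1)^{D/2}\|f\|_{L^2}$ for $t\ge2$. With Hölder's inequality it gives
$$|\mathbb E_{\mathbb Q}f^2\ell_j|\le\|f\|_{L^{2+1/T}}^2\|\ell_j\|_{L^{2T+1}}\le e\,(10/T)^j\|f\|_{L^2}^2.$$
Summing over $1\le j\le T$,
$$|\mathbb E_{\mathcal Z}f^2-\mathbb E_{\mathbb Q}f^2|\le30T^{-1}\|f\|_{L^2}^2.\tag{19}$$

Consider the three sets of $\omega$ defined by
$$\pm(\mathbb E_{\mathbb P_\omega}f-\mathbb E_{\mathbb Q}f)>\frac{\|f\|_{L^2}}{2T},\qquad\mathbb E_{\mathbb P_\omega}f^2<\frac{\|f\|_{L^2}^2}4.$$
By (18) and (19), each has probability below $e^{-T^2/4}$. Outside their union, $\mathbb E_{\mathbb Q}f$ is an admissible answer under $\mathbb P_\omega$.

**Step 5: adaptive queries.** Answer $\mathbb E_{\mathbb Q}f$ whenever it is admissible, and the true mean otherwise. Fix the random seed of the algorithm. Consider the run in which every answer is $\mathbb E_{\mathbb Q}f$. Its queries and its output $X$ do not depend on $\omega$. By Step 4, the actual run coincides with it except with probability at most $3e^{T-T^2/4}$.

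Let $\mathcal B$ be the set of entries of $X$ with modulus at least $1/4$. Exactly $6Lm=2s/5$ nonzero entries of $\Theta$ link two concealed layers. If $\|X-\Theta\|_1\le s/20$, then $|\mathcal B|\le2s$, and $\mathcal B$ contains at least $s/5$ of these entries.

Any fixed position holds such an entry with probability at most $m^{-2}$. By Markov's inequality, $\|X-\Theta\|_1\le s/20$ has probability at most $10/m^2$. Since $3e^{T-T^2/4}\le m^{-2}$ for large $L$, this proves (ii).

**Step 6: exhaustive search.** With probability at least $1-1/n$, condition (a) holds with $b=c\sqrt{\log(nN)}$.

Split the times into residue classes modulo $6L+1$. Within each class the signals are independent. Bernstein's inequality and a union bound show that, for $N\ge L^6$ and with probability at least $1-1/n$, every entry of $V$ is within $cL/\sqrt N$ of its population value.

On the cone in (b) we have $\|v\|_1\le3\|v_{S_t}\|_1$, and $|S_t|\le6$. Hence (b) holds with $\kappa=c/L$ once $N$ is a sufficiently large multiple of $L^6$. For $N$ of this order, Theorem 2(ii) with $\delta=1/n$ bounds the error by $csL^3/\sqrt N$. This proves (iii). ∎
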